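# The Price of Self-Defense: Tight QIF Bounds for Websites That Do Not Cooperate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-defense problem of Quantitative Information Flow (QIF), a website chooses its own row of a channel in order to hide among sites that it does not control. In this work we let any number of sites do so at once, each caring only about itself, and determine how much privacy is lost compared with the best cooperative defense.

We first show that, for arbitrary padding constraints and an arbitrarily small amount of cover traffic, the equilibria do not depend on which smooth, strictly convex measure each site minimizes. We then compute their exact price of anarchy. It is $2-1/\alpha$ for Arimoto entropy of order $\alpha\ge1$, so no Shannon entropy and at most half of the min-entropy is lost. It is $3/2$ for Bayes risk. Up to logarithmic factors, the worst-case increase in Bayes vulnerability equals one combinatorial parameter of the constraints. We also prove that sites responding in turn approach the cooperative Shannon optimum at rate $O(1/T)$, with a constant logarithmic in the size of the system and in the inverse volume of cover traffic.

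Finally, we consider the padding of page sizes. There, every equilibrium is within a logarithmic factor of the cooperative optimum for all gain functions and all priors simultaneously, and even a central designer cannot avoid a logarithmic factor.

## I. Introduction

Anonymity is produced collectively: a secret is protected only if other secrets can cause the same observations. QIF [2] measures this protection by representing a system as a channel with one row per secret. Most work on designing such channels assumes that one party chooses all the rows.

In website fingerprinting there is no such party. An adversary observes encrypted traffic and tries to infer which site is being visited, while each administrator can pad only their own pages. Athanasiou, Chatzikokolakis and Palamidessi [1] called this situation *self-defense*, and showed how one site can optimize its row when all others are fixed. They stressed that the absence of cooperation changes the problem. In their experiments, a standard padding rule adopted by a single site is worse than no defense.

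A defense available to one site, however, is available to all. Once several sites adopt it, each imitates traffic that is itself an imitation, and nobody optimizes the channel as a whole. This raises the question: *how much privacy is lost when sites defend themselves instead of cooperating?*

We study the game in which site $s$ chooses row $s$ against an adversary who wants to know whether the secret is $s$. We compare its equilibria with the best channel that satisfies the same constraints. The worst ratio between the two is the *price of anarchy* [3]. We make two assumptions: every observable has positive probability, however small, and the sites' objectives are smooth and strictly convex. Section III shows that without positivity, or without strict convexity, equilibria can be arbitrarily bad.

Our contributions are the following:

- We show that under padding constraints the equilibria are the minimizers of Shannon leakage, whichever objectives the sites use (Section III).
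- We determine the exact price of anarchy for Arimoto entropy of every order, for Bayes risk and for the total $s$-distinguishing risk. We also find the exact trade-off for Bayes vulnerability, and identify the constraints that make self-defense expensive (Section IV).
- We give a convergence rate for sites that run self-defense in turn (Section V).
- For size padding, we prove a logarithmic guarantee for all gain functions and priors, and a logarithmic lower bound that applies to any design (Section VI).

### A. Related Work

Reed and Reiter [4] computed padding schemes of minimum Shannon leakage. Simon et al. [5] did so for min-entropy leakage, compared the two experimentally, and proposed that servers hide their identities by agreeing on a common set of sizes. Channel design under hard constraints was also studied by Khouzani and Malacaria [6] and by Liao et al. [7]. All these works have a single designer. Our results also bear on that setting, since they bound how far a Shannon-optimal scheme can be from optimal for other adversaries.

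The closest work mathematically is that of van Ommen et al. [8] on robust probability updating. In our terms, they have a single designer and one page per site. For that case, their "RCAR" condition gives the characterization of Shannon optima in our Theorem 1. They also determine when the same condition is optimal for other symmetric losses, namely for graph and matroid games. We quantify the loss for arbitrary constraints.

Information leakage games [9] set one defender against one attacker. Games among several privacy-seeking players have been studied for pseudonym changes [10] and for signaling [11]. Outside privacy, Brandt et al. [12] showed that the equilibria of a donation game maximize a logarithmic welfare function and are reached by best responses. We know of no earlier price-of-anarchy bounds for the row-by-row design of a channel.

Several of our tools are classical:

- The independence of a single best response from the objective is an instance of the least favorable pairs of Huber and Strassen [13].
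- Summing first-order conditions over the players is the method of local smoothness [14].
- Comparing an optimal guesser with one that samples from a posterior goes back to Cover and Hart [15].
- Our star number is a variant of that of Hanneke and Yang [16].
- Section VI uses the covering argument behind the Hardy–Littlewood maximal inequality.

Finally, $O(1/T)$ rates are known for Blahut–Arimoto iterations [17] and for cyclic block descent on smooth functions [18]. The former are not best responses. The latter depend on a Lipschitz constant of the gradient, which is unbounded in our case.

## II. Preliminaries

*Channels and posteriors.* Let $\mathbb S$ be a set of $n$ sites and $\mathbb O$ a set of $M$ observables. The traffic profile $\pi\in\mathcal D(\mathbb S)$ has full support. For a channel $C$ we write
$$J_{s,o}=\pi_sC_{s,o},\qquad m_o=\sum_sJ_{s,o},\qquad \delta_{s,o}=J_{s,o}/m_o .$$
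The joint matrix of a second channel $C'$ is $J'$, and so on. The channel is *covered* if $m_o>0$ for all $o$. If $m_o=0$, the column $\delta_{\cdot,o}$ may be any nonnegative vector with sum at most 1.

Functions are applied entrywise, and $\langle\cdot,\cdot\rangle$ is the sum of entrywise products, with $0\cdot(-\infty)=0$. We write $m(A)=\sum_{o\in A}m_o$, and likewise for other vectors.

*Vulnerability and risk.* For a gain function $g\ge0$ and a prior $\pi'$, the posterior vulnerability is
$$V_g(\pi',C)=\sum_o\max_w\sum_s\pi'_sC_{s,o}\,g(w,s).$$
The exact-guessing adversary with prior $\pi$ has Bayes vulnerability $V(C)=\sum_o\max_sJ_{s,o}$ and Bayes risk $R(C)=1-V(C)$. The $s$-distinguishing adversary of [1] has risk
$$R_s(C)=\sum_om_o\min(\delta_{s,o},1-\delta_{s,o}).$$
Prior vulnerability and risk do not depend on $C$. Hence a ratio of posterior vulnerabilities, or of posterior risks, is also a ratio of multiplicative leakages.

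*Entropy.* The conditional Shannon entropy is $H_1(C)=-\langle J,\ln\delta\rangle$. For $\alpha\in(0,\infty]\setminus\{1\}$, put $\rho=1-1/\alpha$. Arimoto's conditional entropy (see [7]) is
$$H_\alpha(C)=-\frac1\rho\ln N_\alpha(C),\qquad N_\alpha(C)=\sum_o\|J_{\cdot,o}\|_\alpha .$$
In particular, $H_\infty=-\ln V$ is the conditional min-entropy.

*Feasible solutions.* Site $s$ picks its row from a nonempty compact convex set $\mathcal F_s\subseteq\mathcal D(\mathbb O)$, and a channel is *feasible* if all its rows are. The cooperative optima over feasible channels are $V^*=\min V$, $R^*=1-V^*$ and $H^*_\alpha=\max H_\alpha$.

Our main case is that of *padding constraints*. Each site has finitely many pages. Page $x$ has probability $p_x>0$ within its site, and a nonempty *window* $A_x\subseteq\mathbb O$ of observables into which it may be turned:
$$\mathcal F_s=\Big\{\sum_{x\text{ page of }s}p_xQ_x\ :\ Q_x\in\mathcal D(A_x)\Big\}.\tag{1}$$
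In [1] a window consists of all sizes from that of the page upward. In [4], [5] it is also capped by a maximum overhead. We allow arbitrary windows, so observables may be entire packet traces. A site that does not defend itself has singleton windows.

## III. The Self-Defense Game

An *objective* is a continuous, strictly convex function $f:[0,1]\to\mathbb R$ that is differentiable on $(0,1)$. Site $s$ has its own objective $f_s$ and minimizes
$$U_s(C)=\sum_om_o\,f_s(\delta_{s,o}).$$
This is the posterior vulnerability of the predicate "the secret is $s$", measured by $f_s$. Examples are the quadratic objective $u^2$ and the *Shannon objective* $u\ln u+(1-u)\ln(1-u)$. To evaluate $U_s$, a site needs to know only its own traffic and the aggregate traffic $b=\sum_{t\ne s}J_t$ of the others.

A row is a *best response* if it minimizes $U_s$ over $\mathcal F_s$ with the other rows fixed. An *equilibrium* is a feasible channel whose rows are all best responses. Equilibria exist by Rosen's theorem [19], since each $U_s$ is continuous and is convex in row $s$. They are all covered as soon as one non-defending site, of any positive probability, has a row with full support. We call such a site *cover traffic*.

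The following example explains our assumptions. Take $2k$ equally likely single-page sites, two with window $\{0,i\}$ for each $i=1,\dots,k$. Cooperating sites all output $0$, so $V^*=1/(2k)$. Suppose instead that each site outputs $0$ with probability $\eta$, so that $V\ge(1-\eta)/2$.

- For $\eta=0$ this is an equilibrium, because the first site to use $0$ would be recognized there. The channel is not covered.
- For $0<\eta<1$ the channel is covered. It is an equilibrium for $f(u)=\max(u,1-u)$, the fixed-prior criterion of [1], because no posterior exceeds $1/2$. This $f$ is not strictly convex, and leaves every site indifferent.

To describe best responses, let $\psi_f(u)=f(u)+(1-u)f'(u)$, with $\psi_f(0)=\lim_{u\to0}\psi_f(u)$ and $\psi_f(1)=f(1)$.

**Lemma 1.** *The function $\psi_f$ is strictly increasing. In a covered feasible channel, row $s$ is a best response for $f$ iff*
$$\langle C_s,\psi_f(\delta_s)\rangle\le\langle q,\psi_f(\delta_s)\rangle\qquad\text{for all }q\in\mathcal F_s .$$

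Under padding constraints, call row $s$ *balanced* if it has a representation (1) in which each $Q_x$ is supported on the minimizers of $\delta_{s,\cdot}$ in $A_x$. In words, every page goes where its site is least suspected. A channel is balanced if all its rows are, for some choice of $\delta$ on the zero columns.

**Proposition 1.** *Under padding constraints, a row of a covered feasible channel is a best response iff it is balanced. Moreover, let $C$ be balanced, $C'$ feasible, and $\varphi:[0,1]\to[-\infty,\infty)$ nondecreasing. Then*
$$\langle J,\varphi(\delta)\rangle\le\langle J',\varphi(\delta)\rangle.\tag{2}$$

The covered equilibria are therefore the same for all objectives. Since $\max(u,1-u)$ is a uniform limit of objectives, their rows are also optimal for the fixed-prior criterion of [1]. Strict convexity only breaks the ties that this criterion leaves open.

Note that both sides of (2) use the posteriors of $C$. Thus an adversary who is tuned to the equilibrium does at least as well against every other feasible channel.

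**Theorem 1.** *Under padding constraints, a feasible channel maximizes $H_1$ iff it is balanced. Under arbitrary constraints, a covered feasible channel maximizes $H_1$ iff it is an equilibrium for the Shannon objective.*

We state the remaining upper bounds for balanced channels. They apply to every covered equilibrium under padding constraints, and also to every Shannon-optimal padding scheme, covered or not.

## IV. The Price of Self-Defense for a Fixed Prior

Optimal Shannon entropy does not by itself protect against guessing. Consider the following *$k$-star*. There are $k$ defending sites, each of probability about $1/k^2$, and site $i$ has window $\{0,i\}$. Each observable $i\ge1$ has probability about $1/k$, with the rest of its traffic coming from many tiny non-defending sites.

Site $i$ has posterior $1/k$ at observable $i$. It has the same posterior at $0$ if all $k$ sites use $0$ equally rarely. Nobody gains by moving, and $V\approx1/k$. If all $k$ sites moved to $0$, however, the adversary could name only one of them, and $V$ would drop to about $1/k^2$.

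The next two theorems show that nothing worse can happen.

### A. Entropy of order $\alpha$

Let $f^{(1)}$ be the Shannon objective. For $\alpha\in(1,\infty]$, let
$$f^{(\alpha)}(u)=(1-u)\int_0^u\frac{w^{1-1/\alpha}}{(1-w)^2}\,dw,\qquad f^{(\alpha)}(1)=1.$$

**Theorem 2.** *Let $\alpha\in[1,\infty]$. Let $C$ be a balanced channel, or a covered equilibrium under arbitrary constraints in which all sites use $f^{(\alpha)}$. Then*
$$H^*_\alpha\le\Big(2-\frac1\alpha\Big)H_\alpha(C).$$
*Whatever the objectives, covered equilibria under padding constraints come arbitrarily close to this ratio. For $\alpha\in(0,1)$ their ratio is unbounded.*

The bound does not depend on the number of sites, pages or observables. Under padding constraints, one channel satisfies it for all $\alpha\ge1$ at once. The case of arbitrary constraints includes average bandwidth budgets and all other linear constraints allowed in [1].

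### B. Exact-guessing adversary

For this adversary we can give the entire trade-off. Let $\Gamma:(0,1]\to(0,1]$ be the piecewise linear function through the points $(1/k,1/k^2)$, $k=1,2,\dots$

**Theorem 3.** *Every balanced channel satisfies $V^*\ge\Gamma(V(C))$. In particular,*
$$V(C)\le\sqrt{V^*}\qquad\text{and}\qquad R^*\le\tfrac32R(C).$$
*For every $v\in(0,1]$ there are covered equilibria with $(V(C),V^*)$ arbitrarily close to $(v,\Gamma(v))$.*

Taking $v=1/2$ shows that the constant $3/2$ is exact.

### C. $s$-distinguishing adversaries

Each administrator is concerned with their own risk $R_s$, so it is natural to also consider the total $W(C)=\sum_sR_s(C)$.

**Proposition 2.** *If $C$ is balanced and $C'$ is feasible, then $W(C')\le2W(C)$. The constant 2 cannot be improved for covered equilibria.*

### D. Which constraints make self-defense expensive

A set of windows is a *star* if the windows have a common point and each contains a point lying in none of the others. The *star number* $\sigma$ of a family of windows is the size of its largest star. It turns out that stars are the only reason for a large gap.

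**Theorem 4.** *Suppose the windows have star number $\sigma$, and let $L=\lceil\log_2(1/V^*)\rceil$. Every balanced channel satisfies*
$$V(C)\le\big(1+4\sigma L(L+1)\big)V^*.$$
*Conversely, fix any family with star number $\sigma$ and any $\eta>0$. There is a covered equilibrium, whose defending sites use windows from that family, with $V(C)\ge(\sigma-\eta)V^*$.*

The min-entropy lost is thus at most $\ln\sigma+2\ln(1+H^*_\infty)+O(1)$, and it can approach $\ln\sigma$. Intervals have $\sigma\le2$. In contrast, the rectangles $[i,k]\times[k-i,k]$, $0\le i\le k$, form a star. So the square root in Theorem 3 already occurs when two features, such as size and duration, are padded together.

## V. Reaching an Equilibrium

Start from any feasible channel $C^0$. In each *round* the sites act in a fixed order, each replacing its row by a best response to the current traffic. Let $C^T$ be the channel after $T$ rounds, and let $H(\pi)\le\ln n$ be the Shannon entropy of $\pi$.

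**Theorem 5.** *Suppose that $m_o\ge\varepsilon>0$ for all $o$ and all feasible channels. Assume either padding constraints and any objectives, or arbitrary constraints and the Shannon objective. Then for all $T\ge1$,*
$$\gamma_T:=H_1^*-H_1(C^T)\le\frac{8\big(H(\pi)+\ln(1/\varepsilon)+2\big)}{T}.$$
*Under padding constraints we also have $V(C^T)\le\sqrt{V^*}+\sqrt{2\gamma_T}$.*

Uniform cover traffic of total probability $\eta$ gives $\varepsilon=\eta/M$. The number of rounds therefore stays polynomial even if there are exponentially many traces and the cover traffic is exponentially small. By Theorem 1, every limit point of the sequence is a covered equilibrium.

## VI. Use-case: Size Padding

We now take $\mathbb O$ to be a linearly ordered set of sizes and every window to be an interval. This is the setting of [4], [5] and of the experiments in [1].

### A. Fixed prior

**Theorem 6.** *If the windows are intervals and $V^*\le1/2$, every balanced channel satisfies*
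$$V(C)\le2V^*\Big(1+\ln\frac1{2V^*}\Big).$$
*There is a sequence of covered equilibria with $V^*\to0$ and $V(C)=(2-o(1))V^*\ln(1/V^*)$.*

For instance, if cooperation can limit the adversary's accuracy to $10^{-6}$, then self-defense limits it to $2.9\cdot10^{-5}$. The guarantee for arbitrary windows is $10^{-3}$.

### B. Unknown prior and unknown adversary

The sites usually know neither the adversary's goal nor the adversary's prior. We now compare them with a cooperative designer who knows both. Let $\pi_{\min}=\min_s\pi_s$.

**Theorem 7.** *Suppose the windows are intervals and $C$ is balanced. For every feasible $C'$, every prior $\pi'$ and every gain function $g\ge0$,*
$$V_g(\pi',C)\le\Big(3+2\ln\frac M{\pi_{\min}}\Big)V_g(\pi',C').$$

A logarithmic factor is needed by any channel that is fixed before the adversary is known.

**Proposition 3.** *For $M=2^k$ there is an instance with interval windows and $2M-1$ sites with the following property. For every feasible $C$ there are a prior $\pi'$ and a feasible $C'$ such that, for the exact-guessing gain function,*
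$$V_g(\pi',C)\ge(1+k/2)\,V_g(\pi',C').$$

For uniform traffic on this instance, the factor in Theorem 7 is at most $6(1+k/2)$. The guarantee of self-defense is then within a factor 6 of the best that a central designer could offer.

## VII. Discussion and Conclusions

In this work we measured the cost of having each site defend only itself. Under padding constraints with some cover traffic, the sites lose no Shannon entropy, at most half of the min-entropy and at most a third of the Bayes risk. Large losses require large stars among the windows. Size padding has no large stars, and there self-defense is logarithmically competitive against every adversary.

Our model has limits. Sites know the aggregate traffic exactly and optimize for the actual profile $\pi$. We have not analyzed the game in which they minimize capacity instead. The adversary sees one observable, so repeated visits are covered only by treating a whole session as one page. The factor in Theorem 7 is informative only for large systems.

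Two questions remain open. We do not know whether the squared logarithm in Theorem 4 is necessary, although Theorem 6 shows that one logarithm is. We also do not know whether best responses converge under arbitrary constraints for the objectives $f^{(\alpha)}$ with $\alpha>1$.

## Appendix

### A. Proofs of Section III

**Proof of Lemma 1.** For $0<u<v<1$, strict convexity gives
$$\psi_f(v)-\psi_f(u)=\big[f(v)-f(u)-(v-u)f'(u)\big]+(1-v)\big(f'(v)-f'(u)\big)>0.$$
Also $\psi_f(u)<f(1)$, because $\psi_f(u)$ is the value at 1 of the tangent at $u$. So $\psi_f$ is strictly increasing on $[0,1]$.

With $b=\sum_{t\neq s}J_t$ fixed, $U_s=\sum_oh_o(J_{s,o})$, where
$$h_o(y)=(y+b_o)\,f\Big(\frac y{y+b_o}\Big)$$
is convex and continuous on $y\ge0$. Since $m_o>0$, its derivative at $J_{s,o}$ is $\psi_f(\delta_{s,o})$. When $J_{s,o}=0$ this derivative is one-sided and may be $-\infty$. When $b_o=0$ we have $h_o(y)=yf(1)$, in agreement with the definition of $\psi_f(1)$.

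The derivative of $U_s$ in the direction $q-C_s$ is therefore $\pi_s\langle q-C_s,\psi_f(\delta_s)\rangle$. By convexity, $C_s$ is a minimizer iff all these derivatives are nonnegative. ∎

**Proof of Proposition 1.** For $q=\sum_xp_xQ_x$ and nondecreasing $\varphi$,
$$\langle q,\varphi(\delta_s)\rangle\ge\sum_xp_x\,\varphi\Big(\min_{o\in A_x}\delta_{s,o}\Big),$$
with equality if each $Q_x$ is supported on the minimizers. Multiplying by $\pi_s$ and summing over $s$ gives (2).

Now let $\varphi$ be strictly increasing and $q=C_s$. The left side is finite, since $C_{s,o}>0$ implies $\delta_{s,o}>0$. Equality then holds only if each $Q_x$ is supported on the minimizers. Hence $C_s$ minimizes $\langle\cdot,\varphi(\delta_s)\rangle$ over $\mathcal F_s$ iff it is balanced. Taking $\varphi=\psi_f$ and applying Lemma 1 gives the first claim. ∎

**Proof of Theorem 1.** For the Shannon objective we have $\psi_f=\ln$ and
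$$-H_1(C)=U_s(C)+\sum_{t\ne s}\langle J_t,\ln(J_t/b)\rangle.\tag{3}$$
The last sum does not involve row $s$. So every maximizer of $H_1$ is an equilibrium for this objective.

Suppose $C$ is balanced, or is a covered equilibrium for the Shannon objective. By (2) or Lemma 1, followed by Gibbs' inequality,
$$-H_1(C)=\langle J,\ln\delta\rangle\le\langle J',\ln\delta\rangle\le-H_1(C')$$
for every feasible $C'$. So $C$ is a maximizer.

It remains to show that, under padding constraints, a maximizer $C$ is balanced even if it is not covered. Add a non-defending site with a uniform row and probability $\eta$, and scale $\pi$ by $1-\eta$. A maximizer of $H_1$ in the enlarged game is a covered equilibrium. Let $C^\eta$ and $\delta^\eta$ be its rows and posteriors for the original sites. By Lemma 1, for all feasible $C'$,
$$\sum_s\pi_s\langle C^\eta_s,\ln\delta^\eta_s\rangle\le\langle J',\ln\delta^\eta\rangle.$$
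Let $\eta\to0$ along a sequence on which $C^\eta\to\bar C$ and $\delta^\eta\to\beta$. The function $y\ln(y/z)$, extended by 0 at $y=0$, is continuous on $0\le y\le z\le1$. So the left side tends to $-H_1(\bar C)\ge-H_1(C)$, and
$$-H_1(C)\le\langle J',\ln\beta\rangle\qquad\text{for all feasible }C'.$$

The columns of $\beta$ have sum at most 1. Gibbs' inequality therefore gives $\langle J,\ln\beta\rangle\le-H_1(C)$, with equality only if $\beta=\delta$ on the nonzero columns of $C$. Equality holds by the previous display, so we may take $\delta=\beta$ everywhere. Then $J$ minimizes $\langle\cdot,\ln\delta\rangle$ among feasible joint matrices. By the proof of Proposition 1, every row of $C$ is balanced. ∎

### B. Proofs of Section IV

All our examples of equilibria come from one construction.

**Lemma 2.** *Let $m\in\mathcal D(\mathbb O)$ have full support and let $d\ge1$ be an integer. Let $A_1,\dots,A_k$ be windows, and let $a_1,\dots,a_k>0$ satisfy $c_o:=\sum_{i:\,o\in A_i}a_i\le1$ for all $o$. Form the following single-page sites:*

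- *for each $i$, a defending site with window $A_i$ and probability $a_im(A_i)$;*
- *for each $o$ with $c_o<1$, $d$ filler sites with window $\{o\}$, each of probability $(1-c_o)m_o/d$.*

*Then $J_{i,o}=a_im_o$ for $o\in A_i$ defines a covered equilibrium for all objectives, with output distribution $m$.*

*Proof.* Column $o$ sums to $m_o$. Hence $\delta_{i,o}=a_i$ throughout $A_i$, and every row is balanced. Apply Proposition 1. ∎

The $k$-star is the case $\mathbb O=\{0,\dots,k\}$, $A_i=\{0,i\}$, $a_i=1/k$, $m_0=\eta$ and $m_i=(1-\eta)/k$. Let $C'$ send all defending sites to $0$. For $\alpha>1$ the fillers contribute at most $d^{-\rho}$ to $N_\alpha$. So as $\eta\to0$ and $d\to\infty$,
$$N_\alpha(C)\to\frac1k,\qquad N_\alpha(C')\to\frac{k^{1/\alpha}}{k^2}=k^{-(1+\rho)}.\tag{4}$$

**Proof of Theorem 2.** The case $\alpha=1$ is Theorem 1, so let $\alpha>1$. The function $f=f^{(\alpha)}$ is continuous at 1 by l'Hôpital's rule. Differentiation gives
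$$f''(u)=\frac{\rho u^{\rho-1}}{1-u}>0,\qquad\psi_f(u)=u^\rho.$$
In both cases of the theorem we thus have $\langle J,\delta^\rho\rangle\le\langle J',\delta^\rho\rangle$ for all feasible $C'$, by (2) or by Lemma 1. Therefore
$$\begin{aligned}
N_\alpha(C)^{1+\rho}&\le\sum_om_o\|\delta_{\cdot,o}\|_\alpha^{1+\rho}&&\text{(Jensen)}\\
&\le\sum_om_o\sum_s\delta_{s,o}^{1+\rho}&&(1+\rho\le\alpha)\\
&=\langle J,\delta^\rho\rangle\le\langle J',\delta^\rho\rangle\\
&\le\sum_o\|J'_{\cdot,o}\|_\alpha\Big(\sum_s\delta_{s,o}\Big)^\rho&&\text{(Hölder)}\\
&\le N_\alpha(C').
\end{aligned}$$
Taking logarithms gives the bound, since $1+\rho=2-1/\alpha$. Tightness follows from (4) with any $k\ge2$.

Now let $\alpha<1$. For an integer $\ell\ge2$, put $r=\lfloor\ell^{\alpha/(1-\alpha)}\rfloor$ and $k=\ell r$. Apply Lemma 2 on $\{0,\dots,\ell\}$ with $r$ copies of each window $\{0,j\}$, $1\le j\le\ell$. Take $a_i=1/k$ and $d=1$, and let $m$ tend to the uniform distribution on $\{1,\dots,\ell\}$. In the limit,
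$$N_\alpha(C)\le(1+rk^{-\alpha})^{1/\alpha}\le2^{1/\alpha}.$$
Sending all defending sites to $0$ gives $N_\alpha(C')\ge k^{1/\alpha}/(k\ell)$, which is asymptotic to $\ell^{(1-\alpha)/\alpha}$. Hence $H_\alpha(C)$ stays bounded while $H_\alpha^*\to\infty$. ∎

**Proof of Theorem 3.** Fix $k\ge1$ and let
$$\varphi(u)=\frac{(2k+1-1/u)^+}{k(k+1)},\qquad\varphi(0)=0.$$
Suppose exactly $j$ entries of a column of $\delta$ have $\varphi>0$. Their reciprocals sum to at least $j^2$, so
$$\sum_s\varphi(\delta_{s,o})\le\frac{j(2k+1-j)}{k(k+1)}\le1,$$
where the last step uses that $j$ is an integer. We apply (2) and then keep only the largest entry of each column:
$$V(C')\ge\langle J',\varphi(\delta)\rangle\ge\langle J,\varphi(\delta)\rangle\ge\frac{(2k+1)V(C)-1}{k(k+1)}.$$
As a function of $V(C)$, the right side is the line through $(1/k,1/k^2)$ and $(1/(k+1),1/(k+1)^2)$. This proves $V^*\ge\Gamma(V(C))$. Convexity of $v^2$ gives $\Gamma(v)\ge v^2$, and the case $k=1$ gives the bound on risk.

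By (4) with $\alpha=\infty$, the $k$-star approaches the point $(1/k,1/k^2)$. To approach a point on a segment of $\Gamma$, take a $k$-star and a $(k+1)$-star on disjoint sites and observables, and divide the traffic between them in the required proportion. ∎

**Proof of Proposition 2.** Let $E$ be the event that the visited site $s$ and the output $o$ satisfy $\delta_{s,o}\le1/2$. Then $\Pr_C(E)\le W(C)$ by the definition of $W$. Inequality (2), with $\varphi$ the indicator of $(1/2,1]$, gives $\Pr_{C'}(E)\le\Pr_C(E)$.

Against $C'$, let the adversary of each site $t$ answer "$t$" iff $\delta_{t,o}>1/2$. At most one adversary answers positively. So none of them errs outside $E$, and at most two err on $E$. Hence $W(C')\le2\Pr_{C'}(E)\le2W(C)$.

For tightness, take the $k$-star with $k\ge2$, $\eta=1/2$ and $d=1$. It has $W(C)=1/2+1/k$. Sending each defending site $i$ to observable $i$ gives $W(C')=1-1/k$. ∎

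**Proof of Theorem 4.** Let $C'$ attain $V^*$, and put $v_o=\max_s\delta_{s,o}$. Observables with $v_o\le2^{-L}$ contribute at most $V^*$ to $V(C)=\sum_om_ov_o$.

We partition the other observables into classes $B_{ij}$, $1\le j\le i\le L$. An observable $o$ belongs to $B_{ij}$ if $2^{-i}<v_o\le2^{1-i}$ and the number of sites with $\delta_{s,o}>2^{-i}$ lies in $[2^{j-1},2^j)$. There are $L(L+1)/2$ classes, so it suffices to show that each contributes at most $8\sigma V^*$.

Fix $B=B_{ij}$. Call a page $x$ of site $s$ *marked* if $Q_x(o)>0$ for some $o\in B$ with $\delta_{s,o}>2^{-i}$, and call such an $o$ a *witness* of $x$. Because the row is balanced, $\delta_{s,\cdot}>2^{-i}$ on the whole window of a marked page. The probability of visiting a marked page is at least
$$\sum_{o\in B}\ \sum_{s:\,\delta_{s,o}>2^{-i}}J_{s,o}\ \ge\ 2^{j-1-i}\,m(B).$$

For $u\in\mathbb O$, let $S_u$ be the set of sites having a marked page whose window contains $u$. We claim that $|S_u|\le2^{j+1}\sigma$.

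For each $s\in S_u$, choose one such page $x_s$ and a witness $o_s$. Join distinct $s,t\in S_u$ by an edge if $o_s\in A_{x_t}$ or $o_t\in A_{x_s}$. The relation $o_s\in A_{x_t}$ implies $\delta_{t,o_s}>2^{-i}$, so for each $s$ it holds for at most $2^j-2$ sites $t\ne s$. The average degree is therefore at most $2^{j+1}-4$. By Turán's theorem there is an independent set of size at least $|S_u|/2^{j+1}$. Its windows form a star with common point $u$, which proves the claim.

Against $C'$, consider the adversary who sees $u$ and guesses uniformly in $S_u$. On a visit to a marked page, the visited site lies in $S_u$. Therefore
$$V^*\ge\frac{2^{j-1-i}\,m(B)}{2^{j+1}\sigma},\qquad\text{and so}\qquad\sum_{o\in B}m_ov_o\le2^{1-i}m(B)\le8\sigma V^*.$$

For the converse, take a star $A_1,\dots,A_\sigma$ with private points $o_1,\dots,o_\sigma$. Apply Lemma 2 with $a_i=1/\sigma$, letting $d\to\infty$ and letting $m$ tend to the uniform distribution on the private points. In the limit $V(C)\ge1/\sigma$. Sending all defending sites to the common point gives $V^*\le\max_ia_im(A_i)+1/d\to1/\sigma^2$. ∎

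### C. Proofs of Section V

Number the sites $1,\dots,n$ in their order of play. Let $J^r$ be the joint matrix after round $r$. Let $m^{r,s}$ be the output distribution just after site $s$ moves in round $r$, with $m^{r,0}$ the one at the start of that round. Put
$$\beta^r_s=J_s^r/m^{r,s},\qquad G_r=\sum_s\langle J^r_s,\ln\beta_s^r\rangle,\qquad\Lambda=H(\pi)+\ln(1/\varepsilon).$$
In both cases of Theorem 5, Lemma 1 and Proposition 1 give
$$\langle J_s^r,\ln\beta^r_s\rangle\le\langle J'_s,\ln\beta_s^r\rangle\qquad\text{for all feasible }C'\text{ and }r\ge1.\tag{5}$$
The left side is finite. Hence $J^r_{s,o}>0$ whenever $J'_{s,o}>0$ for some feasible $C'$.

The quantity $G_r$ resembles $-H_1(C^r)$, except that each site's term is evaluated at the time of its own move. The next two lemmas compare it with the current entropy and with the optimal one.

**Lemma 3.** *For $r\ge1$ we have $\gamma_r\le\gamma_{r-1}$ and*
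$$-H_1(C^r)-G_r\le\sqrt{2(\gamma_{r-1}-\gamma_r)}.$$

*Proof.* Consider the move of site $t$ in round $r$. Write $m=m^{r,t-1}$, $m^+=m^{r,t}$, $u=J_t^{r-1}/m$ and $v=\beta_t^r$. The traffic of the other sites is $b=m(1-u)=m^+(1-v)$. By (3), and by (5) with $J'=J^{r-1}$, the move increases $H_1$ by
$$\Delta_t\ge\Big\langle J_t^{r-1},\ln\frac uv\Big\rangle+\Big\langle b,\ln\frac{1-u}{1-v}\Big\rangle=\sum_om_o\,\mathrm{kl}(u_o\|v_o)\ge0,$$
where $\mathrm{kl}$ is the binary relative entropy. For $v_o<u_o$,
$$\mathrm{kl}(u_o\|v_o)=\int_{v_o}^{u_o}\frac{u_o-w}{w(1-w)}\,dw\ge\frac{(u_o-v_o)^2}{2u_o}.$$
Since $\sum_om_ou_o=\pi_t$, the Cauchy–Schwarz inequality yields
$$\sum_om_o(u_o-v_o)^+\le\sqrt{2\pi_t\Delta_t}.$$
Moreover $\sum_{s<t}J^r_s\le b$ and $b\,(m/m^+-1)=m(u-v)$. Using $\ln y\le y-1$, we get
$$\Big\langle\sum_{s<t}J_s^r,\ \ln\frac{m^{r,t-1}}{m^{r,t}}\Big\rangle\le\sum_om_o(u_o-v_o)^+\le\sqrt{2\pi_t\Delta_t}.$$
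Now sum over $t$. The left sides add up to
$$\sum_s\Big\langle J_s^r,\ln\frac{m^{r,s}}{m^{r,n}}\Big\rangle=-H_1(C^r)-G_r.$$
By Cauchy–Schwarz, the right sides add up to at most $\sqrt{2\sum_t\Delta_t}=\sqrt{2(\gamma_{r-1}-\gamma_r)}$. ∎

Fix a maximizer $C^*$ of $H_1$. For $r\ge1$ define the potential
$$P_r=\sum_om^*_o\sum_{s<t}\delta^*_{s,o}\,\delta^*_{t,o}\ln J^r_{t,o}.$$
Here and below, terms with $\delta^*_{t,o}=0$ are omitted.

**Lemma 4.** *For $r\ge1$ we have $-\Lambda\le P_r\le0$. For $r\ge2$ we have*
$$G_r\le-H_1^*+P_r-P_{r-1}.$$

*Proof.* The coefficient of $\ln J^r_{t,o}\le0$ in $P_r$ lies between $0$ and $J^*_{t,o}$. Hence $P_r\le0$, and by (5),
$$P_r\ge\sum_t\langle J^*_t,\ln J_t^r\rangle\ge\sum_t\langle J_t^*,\ln\beta_t^r\rangle+\ln\varepsilon\ge G_r+\ln\varepsilon.$$
The log-sum inequality gives $\langle J_t^r,\ln\beta^r_t\rangle\ge\pi_t\ln\pi_t$. So $G_r\ge-H(\pi)$, which proves the first claim.

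For the second, note that $m^{r,s}=\sum_{t\le s}J_t^r+\sum_{t>s}J_t^{r-1}$. Concavity of the logarithm, with weights $\delta^*_{t,o}$, gives
$$\ln m_o^{r,s}\ge\sum_t\delta^*_{t,o}\ln\frac{J^r_{t,o}}{\delta^*_{t,o}}-\sum_{t>s}\delta^*_{t,o}\ln\frac{J^r_{t,o}}{J^{r-1}_{t,o}}.$$
Multiply by $J^*_{s,o}=m^*_o\delta^*_{s,o}$ and sum over $s$ and $o$:
$$\sum_s\langle J_s^*,\ln m^{r,s}\rangle\ge\langle J^*,\ln J^r\rangle+H_1^*-(P_r-P_{r-1}).$$
On the other hand, (5) gives $G_r\le\langle J^*,\ln J^r\rangle-\sum_s\langle J^*_s,\ln m^{r,s}\rangle$. Combining the two proves the claim. ∎

**Proof of Theorem 5.** By Lemmas 3 and 4, for $r\ge2$,
$$\gamma_r\le\sqrt{2(\gamma_{r-1}-\gamma_r)}+P_r-P_{r-1}.$$
Sum over $r=T+1,\dots,2T$. Monotonicity of $\gamma_r$ and Cauchy–Schwarz give $T\gamma_{2T}\le\sqrt{2T\gamma_T}+\Lambda$. With $y_T=T\gamma_T$, this becomes
$$y_{2T}\le2\sqrt{2y_T}+2\Lambda\le y_T/2+4+2\Lambda.$$
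Since $y_1\le H(\pi)\le\Lambda$, induction gives $y_T\le4\Lambda+8$ whenever $T$ is a power of two. By monotonicity, $\gamma_T\le(8\Lambda+16)/T$ for all $T$.

For the last claim, write $C=C^T$. The channel $C^*$ is covered, and it is balanced by Theorem 1. Split $\gamma_T=\gamma'+\gamma''$, where
$$\gamma'=\langle J,\ln\delta-\ln\delta^*\rangle\ge0,\qquad\gamma''=\langle J-J^*,\ln\delta^*\rangle\ge0.$$
Apply (2) to $C^*$ twice. The choice $\varphi(u)=\ln u-u$ gives $\langle J-J^*,\delta^*\rangle\le\gamma''$. The choice $\varphi(u)=u$ gives $\langle J^*,\delta^*\rangle\le V^*$.

Let $w=\langle J,\delta\rangle^{1/2}$. Then $w^2=\sum_om_o\|\delta_{\cdot,o}\|_2^2\ge V(C)^2$. For distributions $p,q$, Pinsker's inequality gives $\|p-q\|_2^2\le\frac12\|p-q\|_1^2\le D(p\|q)$. So by Cauchy–Schwarz, $\langle J,\delta-\delta^*\rangle\le w\sqrt{\gamma'}$.

Adding the three bounds, we get $w^2\le w\sqrt{\gamma'}+\gamma''+V^*$. Hence
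$$V(C)\le w\le\sqrt{\gamma'}+\sqrt{\gamma''+V^*}\le\sqrt{V^*}+\sqrt{2\gamma_T}.\qquad∎$$

### D. Proofs of Section VI

The following lemma bounds the posteriors of $C$ by a maximal function of any competing channel.

**Lemma 5.** *Let the windows be intervals, $C$ balanced and $C'$ feasible. For all $s$ and $o$ there is an interval $I\ni o$ with*
$$\delta_{s,o}\,m(I)\le J'_s(I).$$

*Proof.* Let $I$ be the maximal interval containing $o$ on which $\delta_{s,\cdot}\ge\delta_{s,o}$. Then $\delta_{s,o}m(I)\le J_s(I)$.

Suppose a page $x$ of $s$ has $Q_x(I)>0$. Since the row is balanced, $\delta_{s,\cdot}\ge\delta_{s,o}$ on all of $A_x$. As $A_x$ is an interval meeting $I$, maximality gives $A_x\subseteq I$. So every feasible channel sends this page entirely into $I$, and $J_s(I)\le J'_s(I)$. ∎

**Proof of Theorem 6.** Let $C'$ attain $V^*$ and put $z_o=\max_sJ'_{s,o}$, so that $z(\mathbb O)=V^*$. For $\lambda>0$, let $B_\lambda=\{o:\max_s\delta_{s,o}\ge\lambda\}$. By Lemma 5, this set is covered by intervals $I$ with $\lambda m(I)\le z(I)$.

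Take a minimal subfamily with the same union. No point lies in three of its intervals, so $m(B_\lambda)\le2V^*/\lambda$. Therefore
$$V(C)=\int_0^1m(B_\lambda)\,d\lambda\le\int_0^1\min\Big(1,\frac{2V^*}\lambda\Big)d\lambda=2V^*\Big(1+\ln\frac1{2V^*}\Big).$$

For tightness, fix $\theta>1$ and let $\mathbb O=\{-k,\dots,k\}$. Put
$$t_i=\frac{\theta^i}{2\theta^k-1},\qquad m_0=t_0,\qquad m_{\pm i}=t_i-t_{i-1},\qquad\zeta=\frac{t_0(\theta-1)}2.$$
Apply Lemma 2 to the windows $[0,i]$ and $[-i,0]$, $1\le i\le k$, both with weight $\zeta/t_i$. These weights sum to at most 1.

Each defending site has probability $\zeta$, and all of them can output $0$. So $\zeta\le V^*\le\zeta+1/d$. In the equilibrium,
$$V(C)\ge2\sum_{i=1}^k(t_i-t_{i-1})\frac\zeta{t_i}=2k\zeta\,(1-1/\theta).$$
We have $\ln(1/\zeta)=k\ln\theta+O_\theta(1)$. Letting $d\to\infty$ and then $k\to\infty$, the ratio $V(C)/(V^*\ln(1/V^*))$ has lower limit at least $2(1-1/\theta)/\ln\theta$. This tends to 2 as $\theta\to1$. ∎

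**Proof of Theorem 7.** Let $\tau=\pi_{\min}/M$, and let $[u,o]$ denote the interval with endpoints $u$ and $o$, in either order. Define
$$K_{u,o}=\begin{cases}m_o/m([u,o])&\text{if }m_o\ge\tau,\\ 1/M&\text{otherwise.}\end{cases}$$

We first show that $C\le C'K$ entrywise. If $m_o<\tau$, then $C_{s,o}\le m_o/\pi_s\le1/M=(C'K)_{s,o}$. Otherwise take $I$ from Lemma 5. For $u\in I$ we have $[u,o]\subseteq I$, so
$$C_{s,o}=\frac{\delta_{s,o}m_o}{\pi_s}\le\sum_{u\in I}C'_{s,u}\frac{m_o}{m(I)}\le(C'K)_{s,o}.$$

Next we bound the row sums of $K$. Fix $u$, and let $o_1<o_2<\cdots$ be the observables $o\ge u$ with $m_o\ge\tau$. Put $t_i=m([u,o_i])\in[\tau,1]$. Then $K_{u,o_1}\le1$, and for $i\ge2$,
$$K_{u,o_i}\le\frac{t_i-t_{i-1}}{t_i}\le\ln\frac{t_i}{t_{i-1}}.$$
These entries sum to at most $1+\ln(1/\tau)$. The same holds to the left of $u$, and the observables with $m_o<\tau$ contribute at most 1. So each row sum is at most $\kappa=3+2\ln(1/\tau)$.

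Since $g\ge0$, we conclude that
$$V_g(\pi',C)\le\sum_o\sum_uK_{u,o}\max_w\sum_s\pi'_sC'_{s,u}\,g(w,s)\le\kappa\,V_g(\pi',C').\qquad∎$$

**Proof of Proposition 3.** Take one single-page site for each dyadic interval of $\{1,\dots,2^k\}$, with that interval as its window. Let $C$ be feasible. Set $I_0=\mathbb O$, and let $I_{j+1}$ be a half of $I_j$ to which the row of site $I_j$ gives probability at most $1/2$.

The sets $I_j\setminus I_{j+1}$, $0\le j<k$, and the singleton $I_k$ are disjoint. For $j<k$, the row of $I_j$ gives probability at least $1/2$ to $I_j\setminus I_{j+1}$, and the row of $I_k$ gives probability 1 to $I_k$. Let $\pi'$ be uniform on these $k+1$ sites. Then
$$V_g(\pi',C)\ge\frac{1+k/2}{k+1}.$$
A feasible channel $C'$ that sends all these sites to the point $I_k$ has $V_g(\pi',C')=1/(k+1)$. ∎
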